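# The Fujishige–Wolfe Algorithm and the Exact Exponent of Its Pseudo-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the running time of the Fujishige–Wolfe algorithm depends on the size of the function being minimized. For an integer-valued submodular function on $N$ elements with marginal values at most $F$ in magnitude, $O(N^4F^2)$ iterations are known to suffice. We construct functions with $N=O(\log F)$ that require $\Omega(F^2/N^4)$ iterations, so the exponent 2 is optimal. The algorithm starts at the vertex of smallest norm and breaks ties in its sorting step by index. Throughout these iterations, no level set of the iterate is a minimizer. The same run shows that the limited-memory fully corrective Frank–Wolfe method has this lower bound too. It also shows that Wolfe's algorithm, used to train a hard-margin support vector machine, can attain the perceptron bound up to logarithmic factors with polylogarithmically many examples.

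## 1 Introduction

Image segmentation, inference in Markov random fields, and structured sparsity all lead to submodular function minimization (Bach, 2013). There are two main families of algorithms. The first has polynomial guarantees and includes the ellipsoid method (Grötschel et al., 1981) and combinatorial methods (Schrijver, 2000; Iwata et al., 2001). The second looks for the point of smallest norm in the base polytope, from which a minimizer can be read off (Fujishige, 1980). Computing that point by the method of Wolfe (1976) gives the Fujishige–Wolfe algorithm, which is among the fastest general methods in practice (Fujishige and Isotani, 2011).

For this algorithm, Chakrabarty et al. (2014) proved a bound of $O(N^4F^2)$ iterations. In their experiments the iteration count stayed constant while $F$ grew exponentially, and they expected that the analysis could be improved. Lacoste-Julien and Jaggi (2015) proved linear convergence at a rate that depends on the geometry of the polytope. Dadush et al. (2018) obtained polynomial time by adding rescaling steps.

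Less is known about lower bounds. De Loera et al. (2018) proved that Wolfe's method is exponential on general polytopes when it inserts the improving point of smallest norm. That is not the rule used for submodular functions (see Fujishige et al., 2022). Disser and Mosis (2026) have since shown that Wolfe's method generalizes the simplex method. A bound that is exponential in the dimension does not by itself identify the exponent of $F$, because that exponent depends on how large the numbers in the instance are.

Is the factor $F^2$ really necessary? To attain it, a run must make only about $F^{-2}$ progress in squared norm per iteration, for about $F^2$ iterations, although its data are integers of size at most $F$. We show that such a run exists.

The paper makes the following contributions.

- We give an explicit function, built from rank-two polymatroids, directed cuts, and a modular term, on which the algorithm runs a binary counter (Lemmas 5.2–5.4).
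- We prove that $\Omega(F^2/\log^4F)$ iterations pass before any level set is a minimizer. Thus 2 is the exact exponent of $F$ (Theorem 6.1 and Corollary 6.2).
- We transfer the bound to the limited-memory method of Zhou et al. (2018) (Corollary 6.3).
- We obtain a nearly tight lower bound for nearest-point training of the hard-margin support vector machine (Corollary 6.4).

Counters of this general kind go back to Klee and Minty (1972), and geometrically growing supplies in a network to Zadeh (1973). Kitahara and Mizuno (2011) used a Klee–Minty variant with uniformly small progress to show that a pseudo-polynomial bound for the simplex method is nearly tight. Our counter must instead be driven by the greedy algorithm, and half of its supplies must be fractions that the run itself creates from integer data. The proofs use only orthogonal projection and elementary inequalities.

## 2 Setup

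### 2.1 Submodular functions and base polytopes

Let $f:2^V\to\mathbb Z$ be submodular, with $f(\varnothing)=0$ and $|V|=N$. Put
$$F=\max_{e\in V}\max\{|f(\{e\})|,\ |f(V)-f(V\setminus\{e\})|\}.$$
The base polytope is
$$B(f)=\{x\in\mathbb R^V: x(X)\le f(X)\text{ for all }X\subseteq V,\ x(V)=f(V)\}.$$
Each ordering of $V$ defines a *greedy vertex*, whose coordinate $e$ is the marginal value of $e$ given its predecessors. These are all the vertices of $B(f)$. An ordering by increasing $x_e$ gives a vertex that minimizes $\langle x,\cdot\rangle$ over $B(f)$ (Edmonds, 1970). A *level set* of $x$ is an initial segment of any such ordering.

### 2.2 The Fujishige–Wolfe algorithm

The *affine minimizer* of an affinely independent set $S$ is the point of smallest norm in its affine hull. The set is a *corral* if all affine coefficients of that point are positive. The algorithm keeps a corral $S$ of vertices and its affine minimizer $x$. One iteration, or major cycle, has three steps.

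1. Sort $V$ by increasing $x_e$ and compute the greedy vertex $q$. Stop if $\langle x,q\rangle\ge\|x\|^2$. Otherwise add $q$ to $S$ with coefficient zero.
2. While $S$ is not a corral, move $x$ toward the affine minimizer of $S$ as far as the coefficients stay nonnegative, and delete the vertices whose coefficients become zero.
3. Set $x$ to the affine minimizer of $S$.

Arithmetic is exact, and ties in Step 1 are broken by a fixed priority order on $V$, such as the order of the indices. As in De Loera et al. (2018), the initial corral is the vertex of smallest norm.

We compare our result with the following upper bound.

**Proposition 2.1** (Chakrabarty et al., 2014, Theorems 4 and 5). *On a polytope in $\mathbb R^N$ whose vertices have norm at most $D$, Wolfe's algorithm reaches within $O(ND^2/\varepsilon^2)$ iterations a point $x$ with $\|x\|^2\le\langle x,q\rangle+\varepsilon^2$ for every vertex $q$. On $B(f)$, it reaches within $O(N^4F^2)$ iterations a point that has a minimizer of $f$ among its level sets.*

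### 2.3 The instance

Fix an integer $m\ge1$ and put
$$n=2m,\qquad T=2^m,\qquad R=10nT,\qquad Z=16R,\qquad M=Z^2/T=160nZ. \tag{2.1}$$
In particular, $Z\ge640$. Let $E=[n]\cup\{h,a,z,u,v\}$ and $\widehat E=E\cup\{o\}$. We call the elements of $[n]$ *items*. Define
$$(W_k,b_k)=\begin{cases}(2^k,\ 0),&1\le k\le m,\\ (0,\ 2^{k-m}),&m<k\le n.\end{cases}$$
Both sequences have sum $2T-2$. Let $W_o=Z-(2T-2)$, and complete $b\in\mathbb Z^E$ by
$$b_h=M/8+R,\qquad b_a=M/8,\qquad b_z=1,\qquad b_u=4,\qquad b_v=-2.$$
For $X\subseteq\widehat E$, let
$$\begin{aligned}g(X)={}&M\min\bigl\{2,\ |X\cap([n]\cup\{h\})|+2|X\cap\{a,o\}|\bigr\}\\&+\sum_{k\in[m]\cup\{o\}}W_k\mathbf 1\{z\in X,\ k\notin X\}+50\cdot\mathbf 1\{u\in X,\ v\notin X\}-b(X\cap E).\end{aligned}\tag{2.2}$$
The first term is a concave function of a nonnegative modular function, and the next two are directed cut functions. Hence $g$ is submodular.

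Let $E'=\{e':e\in E\}$ be a disjoint copy of $E$, and let $V=E\cup\{o\}\cup E'$. For $X\subseteq V$, write $X^*=\{e\in E:e'\in X\}\cup(X\cap\{o\})$. Our function is
$$f(X)=g(X\cap\widehat E)+g(\widehat E\setminus X^*)-g(\widehat E). \tag{2.3}$$
It is integer-valued and submodular, with $f(\varnothing)=f(V)=0$ and $N=4m+11$. The priority order is
$$z,u,v,1,\dots,n,h,a,\ o,\ a',h',n',\dots,1',v',u',z'. \tag{2.4}$$
Any other fixed priority order can be accommodated by renaming the elements.

### 2.4 Notation guide

Write $\mathbf e_j$ for the unit vectors of $\mathbb R^E$, and set $\mathbf e_o=0$. Table 1 lists the vectors and scalars that describe the run. We call $0,P,H_0,H_k,A$, and $C_{ij}$ *atoms*.

**Table 1.** Atoms and recurring quantities.

| Symbol | Meaning |
|---|---|
| $d$ | $50(\mathbf e_u-\mathbf e_v)$ |
| $P$ | $M(\mathbf e_h+\mathbf e_a)+Z\mathbf e_z-\sum_{k\in[n]}W_k\mathbf e_k+d$ |
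| $H_0,\ H_k$ | $M\mathbf e_h$ and $M(\mathbf e_h+\mathbf e_k)$, for $k\in[n]$ |
| $A$ | $2M\mathbf e_a$ |
| $C_{ij}$ | $M(\mathbf e_i+\mathbf e_j)+d$, for $1\le i<j\le n$ |
| $w$ | Coefficient of $P$ in a combination of atoms |
| $\mu$ | Total coefficient of $P$ and the $C_{ij}$ |
| $c_k$ | Supply of item $k$, defined as $b_k+wW_k$ |

## 3 Reflection symmetry and residual representation

To an ordering of $\widehat E$ we associate the vector $p\in\mathbb R^E$ that is the sum of three parts.

1. List $[n]\cup\{h,a,o\}$ in the given order, writing each of $a$ and $o$ twice. If $i,j$ are the first two entries, take $M(\mathbf e_i+\mathbf e_j)$.
2. Take $W_k(\mathbf e_z-\mathbf e_k)$ for each $k\in[m]\cup\{o\}$ that comes after $z$.
3. Take $d$ if $u$ comes before $v$.

By (2.2), the restriction to $E$ of the greedy vertex of $g$ is $p-b$. For $r\in\mathbb R^E$, set $r_o=0$. Let $p(r)$ be the vector associated with the ordering by decreasing $r$, with ties broken by (2.4).

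**Lemma 3.1** (Reflection symmetry). *At $x=(-r,0,r)\in\mathbb R^E\times\mathbb R\times\mathbb R^{E'}$, Step 1 returns $(p(r)-b,\ 0,\ b-p(r))$.*

*Proof.* The greedy vertex of $Y\mapsto g(\widehat E\setminus Y)-g(\widehat E)$ for an ordering is minus the greedy vertex of $g$ for the reversed ordering. At $x$, both the values and the priorities on $E'\cup\{o\}$ are the reverse of those on $\widehat E$. The two parts of (2.3) therefore give opposite vectors, and their $o$-coordinates cancel. ∎

**Lemma 3.2** (Initial vertex and size). *The unique vertex of smallest norm is $(-b,0,b)$. Moreover, $M\le F\le3M$.*

*Proof.* Every vertex has the form $(p-b,t,b-\tilde p)$, where $p$ and $\tilde p$ are associated with orderings of $\widehat E$. Reversing (2.4) gives $p=\tilde p=0$. Whenever $p=\tilde p=0$ we have $t=0$, because $f(V)=0$. It remains to show that $\|b-p\|>\|b\|$ if $p\ne0$.

On the coordinates $u,v$, subtracting $d$ increases the norm. On the other coordinates, $b$ has $\ell_1$-norm below $M/3$. If Part 1 is nonzero, one of these coordinates of $p$ is at least $M-T>2M/3$, so the norm increases. If Part 1 is zero and Part 2 is not, the squared norm changes by $(p_z-1)^2-1+\sum_{k\le m}p_k^2$. This is positive, since $W_k\ge2$ for $k\le m$ and $W_o>2$.

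Each number in the definition of $F$ is the magnitude of a coordinate of a vertex. We have $|p_e-b_e|\le2M$, and $t$ is a difference of two numbers in $[-Z,2M]$. Thus $F\le3M$. Finally, $F\ge f(\{a\})=2M-M/8\ge M$. ∎

The map $p\mapsto(p-b,0,b-p)$ is affine, and the image of $p$ has norm $\sqrt2\|b-p\|$. We may therefore follow the algorithm in $\mathbb R^E$, where it starts from $\{0\}$ and seeks the point nearest to $b$. We describe its current point $b-r$ by the *residual* $r$.

Every set $S$ below contains $0$. Its affine minimizer is then the orthogonal projection of $b$ onto $\operatorname{span}S$, characterized by
$$b-r=\sum_{p\in S\setminus\{0\}}\lambda_pp,\qquad \langle r,p\rangle=0\quad(p\in S). \tag{3.1}$$
The coefficient of $0$ is $1-\sum\lambda_p$. The algorithm continues exactly when $\langle r,p(r)\rangle>0$. In that case $p(r)\notin\operatorname{span}S$, so the nonzero members of $S$ stay linearly independent.

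For any combination of atoms, the residual satisfies
$$r_u=1+\Delta,\qquad r_v=1-\Delta,\qquad\text{where }\Delta=3-50\mu. \tag{3.2}$$
A large value of $|\Delta|$ shows that the algorithm has not finished.

**Lemma 3.3.** *Suppose that $r$ satisfies (3.1) and (3.2) with $|\Delta|\ge2$. Then $\langle r,b-p(r)\rangle<0$, and the algorithm continues. Every level set $X$ of $x=(-r,0,r)$ has $f(X)\ge\min f+2$.*

*Proof.* Part 1 contributes at least $M\max\{0,r_1,\dots,r_n,r_h,r_a\}$ to $\langle r,p(r)\rangle$. The entries of $b$ on $[n]\cup\{h,a\}$ are nonnegative and sum to less than $M$. Part 2 contributes at least $W_o\max\{r_z,0\}\ge b_zr_z$, and Part 3 contributes $\max\{100\Delta,0\}$. Hence
$$\langle r,b-p(r)\rangle\le2+6\Delta-\max\{100\Delta,0\}<0.$$
By (3.1), $\langle r,b\rangle=\|r\|^2$, so $\langle r,p(r)\rangle>0$.

The function $f$ is a sum of functions on $\{u,v\}$, on $\{u',v'\}$, and on the remaining elements. The first takes the values $0,46,2,-2$ on $\varnothing,\{u\},\{v\},\{u,v\}$. The second takes the values $0,4,48,2$ on the corresponding sets. Thus $f(X)\ge\min f+2$ unless $X$ contains both $u,v$ and neither $u'$ nor $v'$. No level set does so, because
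$$\max\{x_u,x_v\}=|\Delta|-1>1-|\Delta|=\min\{x_{u'},x_{v'}\}.\qquad∎$$

## 4 The first phase: building the corral

Initially $r=b$ and $\Delta=3$. Among $[n]\cup\{h,a,o\}$, the largest entries are $b_h>b_a$. Also $b_z>0=b_k$ for $k\le m$, and $b_u>b_v$. The first iteration therefore inserts $P$. We now show that the next iterations insert $H_1,\dots,H_n$ in some order, then $H_0$, and then $A$, without any deletion.

**Lemma 4.1.** *For every $J\subseteq[n]$, the set $\{0,P\}\cup\{H_k:k\in J\}$ is a corral, and its residual has $\Delta\le-2$. If $J\ne[n]$, then $p(r)=H_k$ for some item $k\notin J$. If $J=[n]$, then $p(r)=H_0$.*

*Proof.* For $y\in[0,R]$, give $P$ the coefficient $w=1/8+y/M\in[1/8,1/4]$. Then $0<c_k\le T$ and $\sum_kc_k\le3T$. Define $\rho$ by
$$(|J|+1)\rho=R-y-\sum_{k\in J}c_k, \tag{4.1}$$
and give $H_k$ the coefficient $(c_k+\rho)/M$ for $k\in J$. The residual of this combination is
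$$r_h=\rho,\quad r_a=-y,\quad r_z=1-wZ,\quad \Delta=3-50w,\quad r_k=\begin{cases}-\rho,&k\in J,\\c_k,&k\notin J.\end{cases}$$
It is orthogonal to each $H_k$ with $k\in J$. We choose $y$ so that it is also orthogonal to $P$.

We have
$$\langle r,P\rangle=M(\rho-y)-wZ^2+\Bigl(Z-\sum_{k\in[n]}W_kr_k+100\Delta\Bigr).$$
Since $|r_k|\le R$ and $|\Delta|\le10$, the term in parentheses has magnitude at most $Z+2TR+1000<Z^2/100$. Using $Z^2=MT$ gives
$$M(\rho-y-T)<\langle r,P\rangle<M(\rho-y). \tag{4.2}$$
At $y=0$, (4.1) gives $\rho\ge(R-3T)/(n+1)>T$, so $\langle r,P\rangle>0$. At $y=R$, it gives $\rho\le0$, so $\langle r,P\rangle<0$. Hence (3.1) holds for some $y\in(0,R)$.

For this $y$, (4.2) gives $\rho>y$. Then (4.1) gives $(|J|+2)\rho>R-3T\ge(n+2)T$, and consequently $T<\rho<R$. The coefficients of $P$ and the $H_k$ are positive, and their sum is $(b_h-\rho)/M<1$. Thus the set is a corral.

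In Part 1, $h$ comes first. It is followed by the items outside $J$ and then by $o$, because $a$ and the items in $J$ have negative residuals. Part 2 vanishes because $r_z\le1-2R<-\rho$. Part 3 vanishes because $\Delta\le3-50/8<-2$. ∎

**Lemma 4.2.** *The set $\{0,P,H_0,H_1,\dots,H_n\}$ is a corral. Its residual has $\Delta\le-2$ and $p(r)=A$.*

*Proof.* The atoms $H_0,\dots,H_n$ span the coordinates in $[n]\cup\{h\}$, so $r$ vanishes there. Projection in the remaining coordinates gives
$$w=\frac{M^2/8+Z+300}{M^2+Z^2+5000}\in\Bigl(\frac1{10},\frac18\Bigr).$$
Each $H_k$ with $k\in[n]$ has coefficient $c_k/M>0$. The coefficient of $H_0$ is $(b_h-Mw-\sum_kc_k)/M\ge(R-3T)/M>0$. The coefficients of the nonzero atoms sum to $b_h/M<1$, so the set is a corral. Finally, $r_a=M/8-Mw>0$, $r_z=1-wZ<0$, and $\Delta=3-50w<-2$. Hence $p(r)=2M\mathbf e_a$. ∎

## 5 The second phase: forests and the binary counter

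### 5.1 Positivity of the coefficients

Say that item $k$ *owns* the atoms $H_k$ and $C_{kj}$, $j>k$. The residuals in this phase satisfy
$$r_h=r_a=0,\qquad -1\le r_z\le0,\qquad -300/M\le r_k\le0\quad(k\in[n]). \tag{5.1}$$

**Lemma 5.1.** *Let $S$ consist of $0,P,H_0,A$ and, for each item, one or two atoms that it owns. Let $r$ satisfy (5.1), and suppose that $b-r=\sum_{p\in S\setminus\{0\}}\lambda_pp$ in all coordinates other than $u,v$. Assume that whenever an item owns two members of $S$, both have nonnegative coefficients. Then all other coefficients, including that of $0$, are positive, and $0<\mu<1/100$.*

*Proof.* Coordinate $z$ gives $w=(1-r_z)/Z\in[1/Z,2/Z]$. In particular, $w(2T-2)<1$. The difference $c_k-\sum_{l<k}c_l$ equals $2w$ for $k\le m$ and $2-w(2T-2)$ for $k>m$. In both cases,
$$c_k-\sum_{l<k}c_l\ge\frac2Z=\frac{320n}M. \tag{5.2}$$

Let $\Phi_k$ be $M$ times the total coefficient of the atoms owned by $k$. Assign coefficient zero to atoms outside $S$. Coordinate $k$ then reads
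$$\Phi_k=c_k-r_k-M\sum_{l<k}\lambda_{C_{lk}}.$$
We prove by induction that $0<\Phi_k\le c_k+300/M$. If this holds below $k$, every atom owned by an item $l<k$ has a nonnegative coefficient. This gives the upper bound. With (5.2), it also gives
$$\Phi_k\ge c_k-\sum_{l<k}\Phi_l\ge\frac{320n}M-\frac{300n}M>0.$$

Summing the upper bounds yields $\sum_k\Phi_k\le(2T-2)+1+300n/M\le2T$. The total coefficient of $P$ and the owned atoms is therefore at most $2/Z+2T/M<1/100$, which proves the claim about $\mu$. Coordinates $h$ and $a$ now give $1/8-1/100<\lambda_{H_0}<1/4$ and $0<\lambda_A<1/16$. The coefficients of the nonzero atoms thus sum to less than 1. ∎

### 5.2 Forest corrals

A *forest* means a rooted forest on $[n]$ in which every parent is larger than its children. Its atom set consists of $0,P,H_0,A$, the atom $H_k$ for each root $k$, and the atom $C_{kj}$ for each item $k$ with parent $j$. Let $U$ be the set of items of even depth, where roots have depth zero. Item $n$ is always a root, so $n\in U$.

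**Lemma 5.2.** *The atom set of every forest is a corral. Its residual satisfies (5.1) and $2\le\Delta\le3$. If $|U|\ge2$ and $i<j$ are the two smallest members of $U$, then $p(r)=C_{ij}$.*

*Proof.* Treat $\Delta\in[2,3]$ as a parameter and put $\eta=100\Delta/M$. Define $r$ by $r_u=1+\Delta$, $r_v=1-\Delta$, and
$$r_h=r_a=0,\qquad r_k=\begin{cases}0,&k\in U,\\-\eta,&k\in[n]\setminus U,\end{cases}\qquad r_z=-\frac\eta Z\Bigl(M+\sum_{k\in[n]\setminus U}W_k\Bigr). \tag{5.3}$$
A child and its parent have depths of opposite parity, so $r$ is orthogonal to every $C_{kj}$ in the set. Direct substitution shows that it is orthogonal to the other members as well. Also $-600/Z\le r_z<-\eta$, so (5.1) holds.

Solve $b-r=\sum\lambda_pp$ successively in the coordinates $z,1,\dots,n,h,a$. This system is triangular with nonzero diagonal. It determines coefficients that depend affinely on $\Delta$, and Lemma 5.1 shows that they are positive, with $0<\mu<1/100$. Therefore $\Delta-3+50\mu$ is negative at $\Delta=2$ and positive at $\Delta=3$. At its zero, the equations in coordinates $u,v$ hold too. This proves (3.1), and the set is a corral.

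In Part 1, the largest residual is zero, attained on $U\cup\{h,a,o\}$. The priority order selects $i$ and $j$. Part 2 vanishes because $r_z<-\eta$, and Part 3 equals $d$. ∎

### 5.3 One iteration

**Lemma 5.3** (Exchange). *Suppose that the current corral is the atom set of a forest with $|U|\ge2$. Let $i<j$ be the two smallest members of $U$. The next corral is the atom set of the forest obtained by making $j$ the parent of $i$.*

*Proof.* By Lemmas 3.3 and 5.2, the algorithm inserts $C_{ij}$. Let $Q$ be the atom that $i$ owned in the old corral.

The enlarged set has $n+4$ linearly independent nonzero atoms. All are orthogonal to $r^*=\mathbf e_u+\mathbf e_v$, and $|E|=n+5$. Since $b_u+b_v=2$, the residual of its affine minimizer is exactly $r^*$. Let $\alpha$ be the coefficient of $C_{ij}$ in that minimizer. The old residual $r$ is orthogonal to the old atoms, and $r-r^*$ is orthogonal to $r^*$. Hence
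$$\alpha\langle r,C_{ij}\rangle=\langle r,r-r^*\rangle=\|r-r^*\|^2>0,$$
so $\alpha>0$.

Step 2 moves the residual along the segment from $r$ to $r^*$. Condition (5.1) holds on the whole segment, and the coefficient of $C_{ij}$ is positive after the starting point. Wherever the coefficient of $Q$ is nonnegative, Lemma 5.1 shows that all remaining coefficients are positive and that $\Delta=3-50\mu>2$.

At $r^*$ we have $\Delta=0$, so the coefficient of $Q$ is negative there. It therefore vanishes at an interior point of the segment, before any other coefficient does. The algorithm deletes $Q$ alone. The resulting set belongs to the stated forest and is a corral by Lemma 5.2. ∎

**Lemma 5.4** (Binary counter). *Start from the forest in which every item is a root. The algorithm makes exactly $2^{n-1}-1$ iterations before $U=\{n\}$.*

*Proof.* We maintain the following invariant: the parent of each item $k\notin U$ is the smallest member of $U$ above $k$. It holds initially because $U=[n]$.

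Let $i<j$ be the two smallest members of $U$. By the invariant, every item below $i$ is a child of $i$, so the subtree of $i$ is $\{1,\dots,i\}$. Attaching $i$ to $j$ reverses the depth parity on this subtree and nowhere else. The new set is
$$U^+=(U\setminus\{i\})\cup\{1,\dots,i-1\}.$$
The invariant now holds for $i$ by the choice of $j$. It is unchanged above $i$, and every item below $i$ belongs to $U^+$.

The integer $\sum_{k\in U\setminus\{n\}}2^{k-1}$ thus decreases by exactly one per iteration, from $2^{n-1}-1$ to $0$. ∎

Table 2 shows these iterations for $n=4$.

**Table 2.** The second phase with four items.

| $U$ | 1234 | 234 | 134 | 34 | 124 | 24 | 14 |
|---|---|---|---|---|---|---|---|
| Inserted | $C_{12}$ | $C_{23}$ | $C_{13}$ | $C_{34}$ | $C_{12}$ | $C_{24}$ | $C_{14}$ |
| Deleted | $H_1$ | $H_2$ | $C_{12}$ | $H_3$ | $C_{13}$ | $C_{23}$ | $C_{12}$ |

*Remark 5.5.* The counter uses supplies that at least double from each item to the next. Integer supplies of size at most $F$ provide about $\log_2F$ items, and hence about $F$ iterations. During the second phase, $P$ stays in the corral with a coefficient of order $1/Z$. This turns the integers $W_k$ into fractional supplies between roughly $1/F$ and $1$. It doubles the number of items and squares the number of iterations.

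## 6 The lower bound and its consequences

**Theorem 6.1** (Quadratic lower bound). *For every $m\ge1$, the integer-valued submodular function (2.3) has $N=4m+11$ elements and satisfies*
$$(320m)^2\,2^m\le F\le3\,(320m)^2\,2^m.$$
*On this function, the Fujishige–Wolfe algorithm makes at least*
$$2^{2m-1}\ \ge\ \frac{F^2}{18\,(80N)^4}$$
*iterations. Initially, and after each of the first $2^{2m-1}$ iterations, every level set $X$ of the iterate has $f(X)\ge\min f+2$.*

*Proof.* Lemma 3.2 identifies the initial vertex and bounds $F$, since $M=(320m)^22^m$. By Section 4 and Lemma 5.2, after $n+3$ iterations the corral is $\{0,P,H_0,\dots,H_n,A\}$. This is the atom set of the forest in which every item is a root. Lemma 5.4 gives $2^{n-1}-1$ further iterations.

The initial residual has $\Delta=3$. All subsequent residuals have $|\Delta|\ge2$ by Lemmas 4.1, 4.2, and 5.2. Lemma 3.3 therefore shows that the algorithm continues at each of these iterates and gives the claim about level sets. Finally,
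$$2^{2m-1}=\frac{M^2}{2(320m)^4}\ge\frac{F^2}{18(80N)^4}.\qquad∎$$

**Corollary 6.2** (The exact exponent). *There is a bound of the form $\operatorname{poly}(N)\,F^\alpha$ on the number of iterations until some level set is a minimizer, valid whenever $F\ge1$, if and only if $\alpha\ge2$.*

*Proof.* Sufficiency is Proposition 2.1. In Theorem 6.1, $N\le4\log_2F+11$ and $F\to\infty$. The number of iterations is therefore $\Omega(F^2/\log^4F)$, which excludes every $\alpha<2$. ∎

In particular, the algorithm has no bound polynomial in $N$ and $\log F$. Stopping early and returning the best level set seen so far does not change either conclusion.

The limited-memory fully corrective Frank–Wolfe method of Zhou et al. (2018) replaces Steps 2 and 3 by exact minimization over the convex hull of the stored vertices and the new one. It may then keep only the vertices with positive coefficients, or all stored vertices $q$ with $\langle x,q\rangle=\|x\|^2$.

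**Corollary 6.3** (Limited-memory methods). *With either retention rule, and the same initial vertex and sorting rule, this method applied to $\|x\|^2$ on $B(f)$ satisfies the conclusions of Theorem 6.1.*

*Proof.* In the first phase, each enlarged set is a corral, so the two methods agree. In the second phase, consider the deleted atom $Q$ of Lemma 5.3. Either $Q=H_i$, or $Q=C_{il}$ with $l>i$ and $l\notin U$. In the new forest, $i\notin U^+$, and in the second case $l\notin U^+$ as well.

Formula (5.3) for the new residual gives $\langle r^+,Q\rangle=-M\eta^+<0$ in both cases. The other atoms are orthogonal to $r^+$. Thus the new iterate is optimal over the convex hull of the enlarged set, and both retention rules discard exactly $Q$. ∎

Training a hard-margin support vector machine is also a nearest-point problem (Keerthi et al., 2000). Without an intercept, the optimal direction is the point of smallest norm in the convex hull of the signed examples, and its norm is the margin $\gamma$. Wolfe's algorithm adds the example on which the current classifier has the smallest margin, and discards examples as their dual weights vanish. Let $D$ be the largest norm of an example. Proposition 2.1 with $\varepsilon^2=\gamma^2/2$ shows that the algorithm finds a separator within the perceptron bound $O(D^2/\gamma^2)$, up to a factor of the dimension.

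**Corollary 6.4** (Hard-margin training). *There are separable training sets with arbitrarily large $D/\gamma$, consisting of $O(\log^2(D/\gamma))$ examples in dimension $O(\log(D/\gamma))$, with the following property. Wolfe's algorithm, started at the shortest example and breaking ties by index, makes*
$$\Omega\!\left(\frac{D^2/\gamma^2}{\log^4(D/\gamma)}\right)$$
*iterations before it first classifies all examples correctly.*

*Proof.* Take as signed examples the $O(n^2)$ vectors $p-b\in\mathbb R^{n+5}$, where $p$ ranges over the atoms. List them in decreasing lexicographic order, with coordinates ordered as in (2.4).

Among all the vectors of Section 3 that maximize $\langle r,\cdot\rangle$, the vector $p(r)$ is lexicographically largest. To see this, add $\epsilon^t$ to the $t$-th coordinate of $r$ and take $\epsilon>0$ small. Along our run, $p(r)$ is always an atom. The algorithm therefore repeats that run, with classifier $-r$. By Lemma 3.3, each of its first $2^{n-1}$ classifiers misclassifies the example $p(r)-b$.

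Table 1 gives $M\le D\le3M$. The unit vector $-(\mathbf e_u+\mathbf e_v)/\sqrt2$ has inner product $\sqrt2$ with every example, so $\gamma\ge\sqrt2$. The residuals in Lemma 5.2 have norm less than 5, so $\gamma<5$. Thus $D/\gamma=\Theta(n^22^{n/2})$, which proves the claims. ∎

## 7 Discussion

The quadratic dependence on $F$ in the analysis of Chakrabarty et al. (2014) is a property of the algorithm. It appears on ground sets of logarithmic size, and it delays the discovery of a minimizer as well as termination. The run uses only $O(N^2)$ distinct vertices. Its length comes from discarding these vertices and computing them again.

The lower bound concerns the initial vertex and fixed tie-breaking order of Section 2.2, and the counter uses exact ties in Lemma 5.2. It rules out any improvement of the exponent in Proposition 2.1, which holds for every initial vertex and every greedy oracle. It does not determine the exponent under random or history-dependent tie-breaking. Two other questions are whether graph cut functions alone attain the exponent 2, and what the correct dependence on $N$ is.
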